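# SHARP EXPERT COMPLEXITY OF CONTEXT-CONDITIONED MONOTONIC NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A mixture of monotonic experts stays partially monotonic however its gates depend on the unconstrained features. Context-Conditioned Monotonic Response Surface Networks (CMRSN) use this principle and are known to be universal, but the capacity they require has not been determined. We give matching upper and lower bounds on their worst-case error, jointly in the number of experts and the Bernstein degree. The bounds hold for every concave modulus of continuity and every compact context set, provided at least two features are constrained. For smoother targets, the required number of experts undergoes a phase transition. Suppose there are $d$ constrained features and $k>d$ context features, and the targets have Hölder smoothness $\beta$ and slopes bounded away from zero. Error $\varepsilon$ then takes $\Theta(\varepsilon^{-k/\beta})$ experts if $1<\beta<(d+1)/2$. If $\beta>(d+1)/2$, then $O(\varepsilon^{-d/\beta})$ experts suffice, which is optimal up to a logarithm. The lower bounds allow arbitrary context encoders and context-modulated smooth blocks of any fixed architecture.

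## 1 INTRODUCTION

Many prediction problems come with a known direction of effect for a few features and no such knowledge for the rest (Daniels & Velikova, 2010). One way to respect this information is to combine monotonic functions of the constrained features, with nonnegative weights computed from the remaining context (Zhao et al., 2024; Anonymous, 2027).

CMRSN follows this design with $E$ experts. Each expert contains a Bernstein polynomial of degree $N$ and a smooth block modulated by the context. Theorem 1 of Anonymous (2027) shows that every continuous partially monotonic function can be approximated as $E$, $N$, and the encoder grow. It gives neither a rate nor a lower bound. Its proof spends one expert on each small region of the context space, which leaves open whether experts could be shared between regions.

Consider a risk score that increases in two variables and depends on thirty others. Without a sign restriction, $O(\varepsilon^{-2})$ basis functions in the two variables approximate every Lipschitz response, in all contexts at once. We show that CMRSN needs $\Theta(\varepsilon^{-30})$ experts for this task. A positive lower bound on the slopes does not by itself restore sharing: at smoothness $1.4$, about $\varepsilon^{-21.4}$ experts are still necessary. At smoothness $1.6$, however, $O(\varepsilon^{-1.25})$ experts suffice.

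This paper makes three contributions:

- The universal approximation theorem is strengthened to a two-sided estimate, sharp in both $E$ and $N$, for every concave modulus of continuity and every compact context set.
- The sharp joint rate is extended to Hölder smoothness up to two.
- For slopes bounded away from zero and $k>d$, the optimal exponent of $E$ is shown to jump from $\beta/k$ to $\beta/d$ as $\beta$ crosses $(d+1)/2$. Above this threshold, one explicit expert dictionary serves all targets in the class.

## 2 RELATED WORK

**Monotonic networks and mixtures of experts.** Universality is known for several monotonic architectures (Sill, 1997; Daniels & Velikova, 2010; Sartor et al., 2025). Mikulincer & Reichman (2022) approximate fully monotonic Lipschitz functions with $O(\varepsilon^{-d})$ threshold units. Zeevi et al. (1998) give rates for unconstrained mixtures of experts. These results do not determine how many contexts one monotonic expert can serve. The closest result is that of Anonymous (2027), whose realization of a partition of unity by softmax gates is reused in Lemma 1.

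**Constrained approximation.** Bilinear approximation counts separated terms without sign restrictions (Temlyakov, 1989). Shape-preserving and constrained widths restrict the approximant but count linear dimension (Konovalov & Leviatan, 2003; DeVore et al., 2026). Here every generator must be monotonic and every weight nonnegative, a distinction analogous to that between rank and nonnegative rank (Yannakakis, 1991). The resolution $N^{-1/2}$ of polynomials with positive Bernstein coefficients is classical (Lorentz, 1963). So is the iterated Bernstein correction used in Lemma 6 (see Gonska & Zhou, 1994).

**Sampling and counting arguments.** Local sign perturbations are standard in entropy bounds for monotonic functions (Gao & Wellner, 2007). We combine them with Maurey's sampling argument (Pisier, 1981). The value $(d+1)/2$ also appears in Yang & Zhou (2023), as the smoothness above which Hölder functions are signed mixtures of half-space indicators with bounded total weight. That representation uses arbitrary directions and signs, so it does not yield monotonic experts.

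## 3 METHOD

### 3.1 Problem setup

Write $x\in X=[0,1]^d$ for the constrained features and $u\in K$ for the context, where $K\subseteq[0,1]^k$ is nonempty and compact. Other rectangles and compact sets reduce to these by rescaling. Throughout, $d\ge2$ and $k\ge1$. Distances between inputs use the maximum norm, and *monotonic* means nondecreasing in every coordinate of $x$.

The class $\mathcal S_{E,N}$ consists of the CMRSN scores

$$
s(x,u)=b(u)+\sum_{e=1}^E\pi_e(u)\Big[v_{e,0}(u)\,p_e(x)+\sum_{j=1}^{n_L}v_{e,j}(u)\,z_{e,j}(x;u)\Big].\tag{1}
$$

The bias $b$ and the softmax vectors $\pi$ and $v_e$ are computed from a context encoder.

**Ordered Bernstein component.** Let $Z$ have independent coordinates $Z_i\sim\mathrm{Binomial}(N,x_i)$. Then $p_e(x)=\mathbb E\,\theta_{e,Z}$, where the array $\theta_e$ on $\{0,\dots,N\}^d$ is nondecreasing in each index and independent of $u$. In particular, $B_Ng(x)=\mathbb E\,g(Z/N)$ has this form whenever $g$ is monotonic.

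**Smooth component.** The $z_{e,j}$ are the $n_L$ outputs of a residual network in $x$ with nonnegative weights and activations

$$
\kappa^{-1}\operatorname{softplus}(\kappa(a-a_0)),\qquad-\kappa^{-1}\operatorname{softplus}(-\kappa(a-a_0)),\qquad\operatorname{sigmoid}(\kappa(a-a_0)).
$$

The scales $\kappa>0$ and shifts $a_0$ depend on $u$. The depth and widths of this block are arbitrary but fixed, as in the original universality proof.

The encoder may have any size. Our upper bounds make the same assumption as Anonymous (2027): the gate logits can uniformly approximate any continuous map on $K$. Our lower bounds assume nothing about the encoder.

### 3.2 Target classes and approximation error

For a class $\mathcal F$ of targets, define

$$
\mathcal R(\mathcal F;E,N)=\sup_{f\in\mathcal F}\ \inf_{s\in\mathcal S_{E,N}}\|s-f\|_\infty .
$$

**Continuous targets.** A *concave modulus* is a continuous, nondecreasing, concave function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. The class $\mathcal F_\omega$ contains the functions on $X\times K$ that are monotonic in $x$ and satisfy $|f(y)-f(y')|\le\omega(\|y-y'\|_\infty)$. The covering radius of the context set is

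$$
r_E=\inf_{u_1,\dots,u_E\in K}\ \max_{u\in K}\ \min_e\|u-u_e\|_\infty .
$$

**Smooth targets.** Let $\beta>1$ and $m=\lceil\beta\rceil-1$. The norm $\|f\|_\beta$ is the largest of the sup norms of the derivatives of order at most $m$ and the $(\beta-m)$-Hölder constants of those of order $m$. For $K=[0,1]^k$, set

$$
\mathcal F_{\beta,\lambda}=\{f:\ \|f\|_\beta\le1,\ \ \partial_{x_i}f\ge\lambda\ \text{ for } i=1,\dots,d\}.
$$

Positive constants $c,C$, and those implicit in $\asymp$, may depend on $d,k,\beta,\lambda$ and the smooth-block architecture. They never depend on $E,N,\omega,K$, or the target.

## 4 RESULTS

### 4.1 Theoretical guarantees

Theorems 1 and 2 give the sharp joint rates

$$
\mathcal R(\mathcal F_\omega;E,N)\asymp\omega(r_E)+\omega(N^{-1/2}),
$$

$$
\mathcal R(\mathcal F_{\beta,0};E,N)\asymp E^{-\beta/k}+N^{-\beta/2}\qquad(1<\beta\le2).
$$

Every continuous function on a compact set admits a concave modulus, and $r_E\to0$. The first estimate therefore contains the original universality theorem. Theorem 3 treats $\lambda>0$ and establishes the phase transition. Table 1 lists the resulting expert counts. Formal statements and proofs are in Appendices A.1–A.5.

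Table 1: Number of experts needed for worst-case error $\varepsilon$ when $K=[0,1]^k$ and $k>d$, up to constant factors. The last two rows assume $0<\lambda<1/d$.

| Targets | Necessary | Sufficient |
|---|---|---|
| $\mathcal F_\omega$ with $\omega(\delta)=\delta^\beta$, $0<\beta\le1$ | $\varepsilon^{-k/\beta}$ | $\varepsilon^{-k/\beta}$ |
| $\mathcal F_{\beta,0}$, $1<\beta\le2$ | $\varepsilon^{-k/\beta}$ | $\varepsilon^{-k/\beta}$ |
| $\mathcal F_{\beta,\lambda}$, $1<\beta<(d+1)/2$ | $\varepsilon^{-k/\beta}$ | $\varepsilon^{-k/\beta}$ |
| $\mathcal F_{\beta,\lambda}$, $\beta>(d+1)/2$ | $\varepsilon^{-d/\beta}/\log(1/\varepsilon)$ | $\varepsilon^{-d/\beta}$ |

### 4.2 Comparison and analysis

**The cost of monotonic experts.** With signed weights, piecewise polynomial approximation in $x$ uses $O(\varepsilon^{-d/\beta})$ terms in every row of Table 1. The exponent $k/\beta$ is therefore caused by the monotonic mixture structure.

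**Origin of the threshold.** At resolution $h$, a slab perpendicular to the main diagonal contains about $h^{1-d}$ cells. Each cell carries a detail of size $h^\beta$. A Hadamard transform writes these details as a combination of fixed patterns with total weight $h^{\beta-(d-1)/2}$. Adding a ramp of slope $1/h$ makes each pattern monotonic. The ramps use up slope $h^{\beta-(d+1)/2}$, which is summable over dyadic scales exactly when $\beta>(d+1)/2$. Below the threshold, Lemma 7 shows that no dictionary improves on the exponent $k/\beta$.

**Unlimited width.** The experiments of Anonymous (2027) use smooth blocks with one layer. For such blocks, the lower bounds in the first three rows hold uniformly in the width (Remark 1).

## 5 CONCLUSION

For continuous targets, the worst-case error of CMRSN is determined by the covering radius of the context set and the square root of the Bernstein degree. Positive slopes together with smoothness above $(d+1)/2$ remove the context dimension from the exponent of the expert count.

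These results count experts and degree, not encoder parameters. They leave open the critical case $\beta=(d+1)/2$ with $k>d$, the logarithm in Table 1, the optimal degree when $\lambda>0$, and the exact rate when $\lambda=0$ and $\beta>2$.

## A THEORETICAL GUARANTEES AND PROOFS

### A.1 Realization and structure of scores

**Lemma 1 (Realization).** *Let $m_1,\dots,m_E$ be monotonic functions on $X$, and let $\alpha_1,\dots,\alpha_E\ge0$ be continuous on $K$. Then $\sum_e\alpha_e(u)B_Nm_e(x)$ is a uniform limit of scores in $\mathcal S_{E+1,N}$. If $\sum_e\alpha_e=1$, it is a uniform limit of scores in $\mathcal S_{E,N}$.*

*Proof.* Suppose first that $\sum_e\alpha_e=1$. Following Anonymous (2027), fix unmodulated smooth blocks and take $b=0$, $v_{e,0}=1-\rho$, $v_{e,j}=\rho/n_L$ for $j\ge1$, and $p_e=B_Nm_e/(1-\rho)$. Choose gate logits within $\rho$ of $\log(\alpha_e+\rho)$, and let $\rho\downarrow0$.

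In general, choose $A>\max_K\sum_e\alpha_e$. Give $Am_e$ the weight $\alpha_e/A$, and give the remaining weight to the zero function. □

Zero weights are allowed, so a construction with fewer than $E$ experts also applies to $\mathcal S_{E,N}$. In particular, $\mathcal R(\mathcal F_{\beta,\lambda};E,N)\le1$. When proving upper bounds for these classes, we may therefore assume that $E$ and $N$ exceed any fixed constant.

Call a monotonic function *normalized* if $g(\mathbf 0)=0$ and $g(\mathbf 1)=1$. Let $\mathcal G$ consist of the normalizations of all nonconstant smooth-block outputs, over all weights, biases, scales, and shifts.

**Lemma 2 (Structure of slices).** *For every $s\in\mathcal S_{E,N}$ there are at most $E$ normalized ordered Bernstein polynomials $\bar p_e$ of degree $N$, independent of $u$, such that every slice has the form*

$$
s(\cdot,u)=s(\mathbf 0,u)+\sum_ew_e\bar p_e+\sum_jw'_jg_j.\tag{2}
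$$

*There are at most $En_L$ functions $g_j\in\mathcal G$, and the weights are nonnegative with total $s(\mathbf 1,u)-s(\mathbf 0,u)$.*

*Moreover, there is a constant $V$ such that the subgraphs $\{(x,y):y\le g(x)\}$, $g\in\mathcal G$, cut at most $(q+1)^V$ subsets from any $q$ points. The same holds for the superlevel sets $\{x:g(x)\ge y\}$, $g\in\mathcal G$, $y\in\mathbb R$.*

*Proof.* A monotonic function with equal values at $\mathbf 0$ and $\mathbf 1$ is constant. Normalizing the nonconstant terms of Eq. (1) gives Eq. (2).

If a family of subsets of Euclidean space is defined by one first-order formula in $+,\times,<,\exp$ with finitely many real parameters, then it has finite VC dimension (Wilkie, 1996; Laskowski, 1992). Macintyre & Sontag (1993) applied this fact to networks. Both families above are defined in this way, with scales and shifts treated as free parameters. Finally, a family of VC dimension at most $V$ cuts at most $(q+1)^V$ subsets from $q$ points (Sauer, 1972). □

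### A.2 Slices that cannot share an expert

Let $t(x)=x_1+\dots+x_d$ and $\xi=(\mathbf e_1-\mathbf e_2)/4$. Fix a smooth function $\psi$ supported in $(-\frac12,\frac12)^d$ with $\psi(\pm\xi)=\pm1$, and put $\Lambda=\max_i\|\partial_i\psi\|_\infty$. Fix also a smooth $\zeta:\mathbb R^k\to[0,1]$ supported in $(-\frac12,\frac12)^k$ with $\zeta(0)=1$. For integers $n\ge2$, define

$$
\mathcal A_n=\{\tfrac12\mathbf 1+z/n:\ z\in\mathbb Z^d,\ \|z\|_\infty\le n/4\}.
$$

Given a subset $\mathcal A\subseteq\mathcal A_n$ with $D$ points and signs $\sigma\in\{\pm1\}^{\mathcal A}$, set

$$
\Psi_\sigma(x)=\sum_{a\in\mathcal A}\sigma_a\psi(n(x-a)),\qquad\Delta g=\big(g(a+\xi/n)-g(a-\xi/n)\big)_{a\in\mathcal A}.
$$

The summands of $\Psi_\sigma$ have disjoint supports. Hence $|\partial_i\Psi_\sigma|\le\Lambda n$ and $\Psi_\sigma(a\pm\xi/n)=\pm\sigma_a$. Also, $t(a\pm\xi/n)=t(a)$.

Let $\mathcal Y$ be the set of vectors $\Delta\mathbb I[g\ge y]$ with $g\in\mathcal G$ and $y\in\mathbb R$. Lemma 2 and the identity $g=\int_0^1\mathbb I[g\ge y]\,dy$ give

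$$
|\mathcal Y|\le(2D+1)^V,\qquad\Delta g\in\operatorname{conv}\mathcal Y\quad\text{for all }g\in\mathcal G.\tag{3}
$$

**Lemma 3 (One expert per context).** *There is a constant $n_0$ with the following property. Let $n\ge n_0$, and let $u_1,\dots,u_M\in K$, $M\ge1$, have pairwise distances at least $1/n$. Then there is a smooth $F:\mathbb R^{d+k}\to[0,1]$, monotonic in $x$ and with derivatives of order $j$ bounded by $C_jn^j$, such that*

$$
\|s-\tau F\|_\infty>\tau/10\qquad\text{for all }\tau>0\text{ and }s\in\mathcal S_{E,N},
$$

*whenever $E<M$ or $6\sqrt N<n$.*

*Proof.* Take $\mathcal A=\{a\in\mathcal A_n:t(a)=d/2\}$. The first $d-1$ coordinates of $z$ can be any integers of absolute value at most $n/(4d)$, so $D\ge cn^{d-1}$. Separation gives $M\le(n+1)^k$.

For fixed $y\in[-1,1]^D$ and uniform random signs $\sigma$, Hoeffding's inequality gives $\mathbb P(\langle y,\sigma\rangle\ge D/3)\le e^{-D/18}$. Since $d\ge2$, we have $(M+|\mathcal Y|)e^{-D/18}<1$ once $n_0$ is large. We can therefore choose $\sigma^1,\dots,\sigma^M$ successively so that

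$$
\langle y,\sigma^i\rangle<D/3\quad(y\in\mathcal Y),\qquad\langle\sigma^l,\sigma^i\rangle<D/3\quad(l\ne i).\tag{4}
$$

Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$. Define

$$
F(x,u)=\sum_{i=1}^M\zeta(n(u-u_i))\,\chi\big(\Lambda n(t(x)-d/2)+\Psi_{\sigma^i}(x)\big).
$$

The argument of $\chi$ is monotonic, and the context factors have disjoint supports. Thus $F$ is monotonic in $x$ and takes values in $[0,1]$. The chain rule gives the derivative bounds. Moreover, $\Delta F(\cdot,u_i)=\sigma^i$.

Suppose that $\|s-\tau F\|_\infty\le\tau/10$. At $u_i$, the weights in Eq. (2) total at most $6\tau/5$, whereas $\langle\Delta s(\cdot,u_i),\sigma^i\rangle\ge4\tau D/5$. Some normalized term $g$ therefore satisfies

$$
\langle\Delta g,\sigma^i\rangle\ge2D/3.\tag{5}
$$

By Eqs. (3) and (4), this term is not in $\mathcal G$, so it is one of the $\bar p_e$. If the same polynomial satisfied Eq. (5) for two indices $i\ne l$, then

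$$
4D/3\le\|\sigma^i+\sigma^l\|_1=D+\langle\sigma^i,\sigma^l\rangle<4D/3,
$$

a contradiction. Hence $E\ge M$.

The coefficients $\bar\theta$ of a normalized ordered polynomial $\bar p$ lie in $[0,1]$, because its extreme coefficients are its values at $\mathbf 0$ and $\mathbf 1$. For $x\in[\frac18,\frac78]^d$,

$$
|\partial_j\bar p(x)|=\left|\mathbb E\Big[\bar\theta_Z\,\frac{Z_j-Nx_j}{x_j(1-x_j)}\Big]\right|\le\sqrt{\frac N{x_j(1-x_j)}}\le4\sqrt N.
$$

The points $a\pm\xi/n$ lie in this cube, at $\ell_1$ distance $1/n$ from each other. Eq. (5) thus forces $2/3\le4\sqrt N/n$, that is, $n\le6\sqrt N$. □

### A.3 Sharp universal approximation

**Theorem 1 (Sharp rate for continuous targets).** *For every concave modulus $\omega$, every nonempty compact $K\subseteq[0,1]^k$, and all $E,N\ge1$,*

$$
c\big[\omega(r_E)+\omega(N^{-1/2})\big]\ \le\ \mathcal R(\mathcal F_\omega;E,N)\ \le\ \omega(r_E)+\omega\Big(\sqrt{d/(4N)}\Big).
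$$

*Proof.* For $r>r_E$, cover $K$ by $E$ open balls of radius $r$ with centers $u_e\in K$. Let $(\alpha_e)$ be a subordinate continuous partition of unity. Since $\mathbb E\|Z/N-x\|_2^2\le d/(4N)$, Jensen's inequality gives

$$
\Big|\sum_e\alpha_e(u)B_N[f(\cdot,u_e)](x)-f(x,u)\Big|\le\omega\Big(\sqrt{d/(4N)}\Big)+\omega(r).
$$

Apply Lemma 1 and let $r\downarrow r_E$.

For the lower bound, the function $F$ of Lemma 3 changes by at most $C\min\{1,n\delta\}$ over distance $\delta$. Concavity gives $\omega(1/n)\min\{1,n\delta\}\le\omega(\delta)$. Hence $c\,\omega(1/n)F\in\mathcal F_\omega$, and $\mathcal R\ge c\,\omega(1/n)$ whenever Lemma 3 applies.

First take $M=1$ and $n=\max\{n_0,\lfloor6\sqrt N\rfloor+1\}$. By concavity, $\mathcal R\ge c\,\omega(N^{-1/2})$.

Next suppose that $r_E>0$. Any $E$ or fewer points of $K$ leave some point of $K$ at distance at least $r_E$ from all of them. Greedy selection therefore gives $M=E+1$ points with pairwise distances at least $r_E$. Taking $n=\max\{n_0,\lceil1/r_E\rceil\}\le C/r_E$ yields $\mathcal R\ge c\,\omega(r_E)$. □

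**Theorem 2 (Sharp rate up to smoothness two).** *For $1<\beta\le2$ and all $E,N\ge1$,*

$$
\mathcal R(\mathcal F_{\beta,0};E,N)\asymp E^{-\beta/k}+N^{-\beta/2}.
$$

*The lower bound holds for every $\beta>1$.*

*Proof.* For the upper bound, assume $E\ge2^k$ and let $n=\lfloor E^{1/k}\rfloor-1$. Let $\rho_v$ be the multilinear hat functions of the grid $\{0,1/n,\dots,1\}^k$. Then $\sum_v\rho_v(u)B_N[f(\cdot,v)](x)$ is the expectation of $f$ at a random point $(Z/N,v)$. This point has mean $(x,u)$, and $\|v-u\|_\infty\le1/n$. The linear Taylor term has mean zero, so the error is at most

$$
C\big(\mathbb E\|Z/N-x\|_2^\beta+n^{-\beta}\big)\le C\big(N^{-\beta/2}+E^{-\beta/k}\big).
$$

Now apply Lemma 1.

For the lower bound, the derivatives of $F$ of order $m$ change by at most $Cn^m\min\{1,n\delta\}\le Cn^\beta\delta^{\beta-m}$ over distance $\delta$. Thus $cn^{-\beta}F\in\mathcal F_{\beta,0}$. Apply Lemma 3 once with $M=1$ and $n=\max\{n_0,\lfloor6\sqrt N\rfloor+1\}$. Apply it again with $n=\max\{n_0,\lceil E^{1/k}\rceil\}$ and all $(n+1)^k$ grid contexts. □

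### A.4 Monotonic dictionaries for smooth targets

The first lemma is a standard multiscale expansion, proved here in the form that we need.

**Lemma 4 (Multiscale expansion).** *Let $\beta>1$. There are disjoint finite index sets $I_j$, $j\ge0$, and for each $\nu\in I_j$ a center $a_\nu\in2^{-j}\mathbb Z^d\cap X$, a smooth function $\varphi_\nu$, and a linear functional $c_\nu$, with the following properties.*

1. *Each center is used by at most $C$ indices of $I_j$.*
2. *The function $\varphi_\nu$ is supported within distance $2^{-j}$ of $a_\nu$, and its derivatives of order $l$ are bounded by $C_l2^{jl}$.*
3. *The value $c_\nu(g)$ is a finite combination of point values of derivatives of $g$ of order at most $m$, and $|c_\nu(g)|\le C2^{-j\beta}\|g\|_\beta$.*

*Put $P_Jg=\sum_{j\le J}\sum_{\nu\in I_j}c_\nu(g)\varphi_\nu$ and $r=\lfloor\beta\rfloor+1$. If $\|g\|_\beta\le1$, then on $X$,*

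$$
\|g-P_Jg\|_\infty\le C2^{-J\beta},\qquad\|\nabla(g-P_Jg)\|_\infty\le C2^{-J(\beta-1)},\qquad\|P_Jg\|_{C^r}\le C2^{J(r-\beta)}.\tag{6}
$$

*Proof.* Choose a smooth $\eta\ge0$, supported in $(-1,1)^d$, whose integer translates sum to one. For $a\in2^{-j}\mathbb Z^d\cap X$, write $\eta_{j,a}(x)=\eta(2^j(x-a))$. Let $T_ag$ be the Taylor polynomial of degree $m$ at $a$, and define $P_jg=\sum_a\eta_{j,a}T_ag$. Taylor's theorem gives the first bound in Eq. (6). For $j\ge1$, on $X$,

$$
P_jg-P_{j-1}g=\sum_{a,a'}\eta_{j,a}\,\eta_{j-1,a'}\,(T_ag-T_{a'}g),
$$

and only pairs with $\|a-a'\|_\infty\le3\cdot2^{-j}$ contribute.

Expand $T_ag-T_{a'}g$ in the monomials $(2^j(x-a))^\mu$ with $|\mu|\le m$. By Taylor's theorem for $\partial^\mu g$, the coefficients are at most $C2^{-j\beta}\|g\|_\beta$ in absolute value. Take these coefficients as the $c_\nu(g)$, with $\varphi_\nu=\eta_{j,a}\eta_{j-1,a'}(2^j(x-a))^\mu$ and $a_\nu=a$. For $j=0$, expand $T_ag$ itself. Properties 1–3 follow.

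The $j$th level has $C^l$ norm at most $C_l2^{j(l-\beta)}\|g\|_\beta$. Summing geometric series gives the other two bounds. □

The next proposition provides the shared dictionary. In it and in Lemma 5, constants may also depend on $A$.

**Proposition 1 (A dictionary independent of the target).** *Let $\beta>(d+1)/2$ and $A,\lambda>0$. For every sufficiently large $J$ there are at most $C2^{Jd}$ continuous monotonic functions $m_e$ on $X$ with the following property. Every $g$ with $\|g\|_\beta\le A$ and $\partial_ig\ge\lambda$ for all $i$ satisfies*

$$
P_Jg=\sum_e\alpha_e(g)\,m_e,
$$

*where the weights $\alpha_e(g)\ge0$ are continuous functions of finitely many coefficients $c_\nu(g)$.*

*Proof.* We treat the levels $J_0<j\le J$ first. The constant $J_0$ is chosen below.

*Fine levels.* Split $I_j$ into the layers

$$
I_{j,l}=\{\nu\in I_j:2^jt(a_\nu)=l\},\qquad l=0,\dots,d2^j.
$$

Each layer has at most $C2^{j(d-1)}$ indices. Pad the layers with zero functions and zero coefficients to a common size $D_j\le C2^{j(d-1)}$ that is a power of two. Let $H$ be a Hadamard matrix of order $D_j$, so its entries are $\pm1$ and $H^\top H=D_jI$.

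Fix one layer, with coefficient vector $\mathbf c=(c_\nu(g))_{\nu\in I_{j,l}}$, and set

$$
h_q=\sum_{\nu\in I_{j,l}}H_{q\nu}\varphi_\nu,\qquad\hat{\mathbf c}=H\mathbf c/D_j .
$$

Then $\sum_\nu c_\nu\varphi_\nu=\sum_q\hat c_qh_q$. For a suitable constant $C'$,

$$
\|\hat{\mathbf c}\|_1\le\sqrt{D_j}\,\|\hat{\mathbf c}\|_2=\|\mathbf c\|_2\le\gamma_j:=C'2^{j((d-1)/2-\beta)}.
$$

The supports of the $\varphi_\nu$ have bounded overlap, so $|\partial_ih_q|\le C''2^j$ for a constant $C''$. Also, $h_q$ vanishes outside the slab $|2^jt(x)-l|\le d$. Define the ramp

$$
U_{j,l}(x)=C''\max\{-d,\min\{d,\,2^jt(x)-l\}\}.
$$

Inside the slab, its slope in every coordinate is $C''2^j$. Hence both $U_{j,l}+h_q$ and $U_{j,l}-h_q$ are monotonic. Writing $\hat c_q^{\pm}=\max\{\pm\hat c_q,0\}$, we obtain the nonnegative combination

$$
\sum_{\nu\in I_{j,l}}c_\nu\varphi_\nu+\gamma_jU_{j,l}=\sum_q\Big[\hat c_q^+(U_{j,l}+h_q)+\hat c_q^-(U_{j,l}-h_q)\Big]+(\gamma_j-\|\hat{\mathbf c}\|_1)\,U_{j,l}.\tag{7}
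$$

The total ramp added is $U=\sum_{J_0<j\le J}\gamma_j\sum_lU_{j,l}$, which does not depend on $g$. A point lies in at most $2d+1$ slabs at each level. The slope of $U$ in any coordinate is therefore at most

$$
(2d+1)C'C''\sum_{j>J_0}2^{-j(\beta-(d+1)/2)}.
$$

Choose $J_0$ so that this quantity is at most $\lambda/2$. By Eq. (6), we may also require $\partial_iP_{J_0}g\ge3\lambda/4$ for all admissible $g$.

*Coarse levels.* The coefficient vector of $P_{J_0}g$ ranges over a bounded set of fixed dimension. The multilinear hat functions of a lattice of mesh $\delta$ express this vector, continuously, as a convex combination of lattice points $y$ within distance $\delta$ of it.

Choose the constant $\delta$ so small that $g_y=\sum_\nu y_\nu\varphi_\nu$ has all slopes at least $\lambda/2$ whenever $y$ receives positive weight for some admissible $g$. There are at most $C$ such points $y$. Each $g_y-U$ is monotonic, and $P_{J_0}g-U$ is a convex combination of these functions.

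Adding Eq. (7) over all fine layers cancels $-U$ and gives $P_Jg$. The number of functions used is at most

$$
C+\sum_{j\le J}(d2^j+1)(2D_j+1)\le C2^{Jd}.\qquad\square
$$

**Lemma 5 (Interpolation in the context).** *Let $\beta>1$, $\|f\|_\beta\le A$, and $\partial_{x_i}f\ge\lambda>0$ for all $i$. For all sufficiently large $n$, the function $f$ is within $Cn^{-\beta}$ of a combination of at most $Cn^k$ monotonic functions of $x$, with nonnegative weights that are continuous in $u$.*

*Proof.* Let $\rho_v$ be the hat functions of $\{0,1/n,\dots,1\}^k$, and let the box $Q_v$ be the support of $\rho_v$. On $Q_v$, take tensor Lagrange interpolation of coordinate degree $m$, with $q=(m+1)^k$ equally spaced nodes $u_{v,l}$. Its basis functions satisfy $|L_{v,l}|\le C'$ on $Q_v$. It reproduces Taylor polynomials in $u$ of degree $m$, so its error is at most $Cn^{-\beta}$. Define

$$
m_{v,l}^\pm=f(\cdot,v)\pm qC'\big[f(\cdot,u_{v,l})-f(\cdot,v)\big],\qquad\alpha_{v,l}^\pm=\rho_v\,\frac{1\pm L_{v,l}/C'}{2q}\ge0 .
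$$

The $x$-gradient of the bracket is $O(n^{-\min\{1,\beta-1\}})$, so $m_{v,l}^\pm$ is monotonic for large $n$. Since $\sum_lL_{v,l}=1$,

$$
\sum_{v,l,\pm}\alpha_{v,l}^\pm(u)\,m_{v,l}^\pm(x)=\sum_v\rho_v(u)\sum_lL_{v,l}(u)f(x,u_{v,l}).
$$

The right side is within $Cn^{-\beta}$ of $f(x,u)$. □

**Lemma 6 (Bernstein correction).** *Let $f\in\mathcal F_{\beta,\lambda}$ with $\beta>1$ and $\lambda>0$, and let $B_N$ act on $x$. For all $N$ larger than a constant, there is a function $\tilde f$ with*

$$
\|\tilde f\|_\beta\le C,\qquad\partial_{x_i}\tilde f\ge\lambda/2,\qquad\|B_N\tilde f-f\|_\infty\le CN^{-\beta/2}.
$$

*Proof.* Put $r=\lfloor\beta\rfloor+1$ and $\tilde f=\sum_{l=0}^{r-1}(I-B_N)^lf$. Then $f-B_N\tilde f=(I-B_N)^rf$.

For $|\mu|\le r\le N$ and $g\in C^{|\mu|}$, the finite-difference formula for Bernstein derivatives reads

$$
\partial^\mu B_Ng(x)=\kappa_\mu\,\mathbb E\,\partial^\mu g(Y_x),\qquad\kappa_\mu=\prod_i\frac{N!}{(N-\mu_i)!\,N^{\mu_i}}.\tag{8}
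$$

Here $NY_{x,i}$ is the sum of a $\mathrm{Binomial}(N-\mu_i,x_i)$ variable and $\mu_i$ uniform variables on $[0,1]$, all independent. We have $1-C/N\le\kappa_\mu\le1$ and $\mathbb E\|Y_x-x\|_\infty\le CN^{-1/2}$.

Coupling the Bernoulli trials through common uniform variables gives $\mathbb E\|Y_x-Y_{x'}\|_\infty\le d\|x-x'\|_\infty$. The operator $B_N$ also commutes with derivatives in $u$. Eq. (8) and Jensen's inequality therefore show that $B_N$ is bounded in $\|\cdot\|_\beta$, uniformly in $N$. Hence $\|\tilde f\|_\beta\le C$.

For $|\mu|=1$, Eq. (8) gives $\|\partial_iB_Ng\|_\infty\le\|\partial_ig\|_\infty$ and

$$
\|\partial_{x_i}(I-B_N)f\|_\infty\le CN^{-\min\{1,\beta-1\}/2}.
$$

The same bound, with a larger constant, thus holds for $\partial_{x_i}(\tilde f-f)$. This proves the slope bound.

Eq. (8) also gives $\|(I-B_N)g\|_{C^l}\le CN^{-1/2}\|g\|_{C^{l+1}}$ for $l<r$. For a slice $g=f(\cdot,u)$, choose $J$ with $2^J\asymp\sqrt N$. By Eq. (6),

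$$
\|(I-B_N)^rg\|_\infty\le2^r\|g-P_Jg\|_\infty+CN^{-r/2}\|P_Jg\|_{C^r}\le CN^{-\beta/2}.\qquad\square
$$

### A.5 The phase transition

When $\lambda>0$, the weights in Eq. (2) total much more than the amplitude of the fine details. The argument of Lemma 3 then no longer applies, and we count sign patterns across all contexts at once.

**Lemma 7 (Lower bound with positive slopes).** *Let $\beta>1$ and $0<\lambda<1/d$. There is a constant $c_0>0$ such that, for all sufficiently large $n$ and every $N$,*

$$
E\le n^k/16\quad\text{and}\quad\min\{n^{2\beta-1},E\}\log n\le c_0n^d\qquad\Longrightarrow\qquad\mathcal R(\mathcal F_{\beta,\lambda};E,N)\ge cn^{-\beta}.
$$

*Proof.* Use the notation of Appendix A.2 with $\mathcal A=\mathcal A_n$, so that $D\asymp n^d$. Let $u_1,\dots,u_M$ be the $M=(n+1)^k$ grid contexts, and fix $\lambda'\in(\lambda,1/d)$. For a sign matrix $\Sigma=(\sigma^1,\dots,\sigma^M)\in\{\pm1\}^{D\times M}$, define

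$$
f_\Sigma(x,u)=\lambda't(x)+\tau\sum_i\zeta(n(u-u_i))\Psi_{\sigma^i}(x),\qquad\tau=c'n^{-\beta}.
$$

Its norm is at most $d\lambda'+Cc'$, and its slopes are at least $\lambda'-\Lambda c'$. Hence $f_\Sigma\in\mathcal F_{\beta,\lambda}$ for a small constant $c'\le1$.

Suppose that every $f_\Sigma$ is within $\tau/4$ of some $s\in\mathcal S_{E,N}$, and write $s_i=s(\cdot,u_i)$. Then

$$
\|\Delta s_i-2\tau\sigma^i\|_2\le\tau\sqrt D/2,\tag{9}
$$

and the weights in Eq. (2) total at most $3$. Let $\mathbf B$ be the $D\times E$ matrix with columns $\Delta\bar p_e$, padded with zero columns if necessary.

*Step 1: short descriptions of slices.* We claim that there is a set $\Gamma\subset\mathbb R^E\times\mathbb R^D$, independent of $\Sigma$ and $s$, with

$$
\log|\Gamma|\le C\min\{n^{2\beta-1},E\}\log n,
$$

such that for each $i$, some $(w_i,z_i)\in\Gamma$ satisfies

$$
\|\Delta s_i-\mathbf Bw_i-z_i\|_2\le\tau\sqrt D/2.\tag{10}
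$$

We construct two such sets and use the smaller one.

The first uses sampling. For monotonic $g:X\to[0,1]$,

$$
|(\Delta g)_a|\le g\big(a+\tfrac1{2n}\mathbf 1\big)-g\big(a-\tfrac1{2n}\mathbf 1\big).
$$

The right side telescopes along each grid diagonal parallel to $\mathbf 1$, and there are at most $dn^{d-1}$ such diagonals. Hence $\|\Delta g\|_2^2\le\|\Delta g\|_1\le dn^{d-1}$.

By Eqs. (2) and (3), $\Delta s_i=3\,\mathbb EY$ for a random vector $Y$ whose values are zero, columns of $\mathbf B$, or elements of $\mathcal Y$. The average $\bar Y$ of $q$ independent copies satisfies

$$
\mathbb E\|\Delta s_i-3\bar Y\|_2^2\le9dn^{d-1}/q.
$$

For $q=\lceil36dn^{d-1}/(\tau^2D)\rceil\le Cn^{2\beta-1}$, some outcome gives Eq. (10). The pair $(w_i,z_i)$ is determined by a list of $q$ labels, each naming zero, a column index, or an element of $\mathcal Y$. There are at most $(1+E+|\mathcal Y|)^q\le\exp(Cn^{2\beta-1}\log n)$ such lists.

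The second set uses rounding. Let $1/\delta=\lceil2(E(1+n_L)+3)/\tau\rceil\le Cn^{k+\beta}$. Round every weight in Eq. (2) down to a multiple of $\delta$. Do the same for the values of each $g_j$ at the $2D$ points $a\pm\xi/n$. Each coordinate of $\Delta s_i$ changes by at most $(E(1+n_L)+3)\delta\le\tau/2$, so Eq. (10) holds.

Each rounded weight has at most $1+3/\delta$ possible values. The rounded values of $g_j$ are determined by the subset that its subgraph cuts from $2D(1+1/\delta)$ fixed points. Lemma 2 therefore leaves at most $\exp(CE\log n)$ possibilities. This proves the claim. We choose $c_0$ so that $\log|\Gamma|\le D/16$.

*Step 2: counting sign matrices.* Collect the $w_i$ and $z_i$ as the columns of matrices $\mathbf W$ and $\mathbf Z$. By Eqs. (9) and (10), $\Sigma$ lies within Frobenius distance $\sqrt{DM}/2$ of the linear space

$$
\{\mathbf B'\mathbf W+y\mathbf Z:\ \mathbf B'\in\mathbb R^{D\times E},\ y\in\mathbb R\}.
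$$

There are at most $|\Gamma|^M$ such spaces, each of dimension at most $DE+1$. Since $\|\Sigma\|_F^2=DM$, the orthogonal projection $\Pi$ onto one of them satisfies $\|\Pi\Sigma\|_F^2\ge3DM/4$.

Now fix $\Pi$, let $\Sigma$ be uniformly random, and let $G$ be an independent standard Gaussian matrix. Using $\cosh y\le e^{y^2/2}$,

$$
\mathbb E\,e^{\|\Pi\Sigma\|_F^2/4}=\mathbb E\,e^{\langle\Pi G,\Sigma\rangle/\sqrt2}\le\mathbb E\,e^{\|\Pi G\|_F^2/4}\le2^{(DE+1)/2}\le e^{DE}.
$$

Markov's inequality and a union bound over the spaces give

$$
1\le|\Gamma|^Me^{DE-3DM/16}\le e^{-DM/16},
$$

a contradiction. Thus $\mathcal R\ge\tau/4$. □

**Theorem 3 (Phase transition in the number of experts).** *Let $\beta>1$, $0<\lambda<1/d$, and $E,N\ge1$.*

*(a) If $\beta<(d+1)/2$ or $k<d$, then*

$$
cE^{-\beta/k}\ \le\ \mathcal R(\mathcal F_{\beta,\lambda};E,N)\ \le\ C\big(E^{-\beta/k}+N^{-\beta/2}\big).
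$$

*(b) If $\beta>(d+1)/2$ and $k>d$, or if $k=d$, then*

$$
c\,(E\log 2E)^{-\beta/d}\ \le\ \mathcal R(\mathcal F_{\beta,\lambda};E,N)\ \le\ C\big(E^{-\beta/d}+N^{-\beta/2}\big).
$$

*Proof.* For the upper bounds, assume that $E$ and $N$ are large, and take $\tilde f$ from Lemma 6. Lemma 5 with $n\asymp E^{1/k}$ approximates $\tilde f$ within $CE^{-\beta/k}$ by a nonnegative combination of at most $E-1$ monotonic functions.

If $\beta>(d+1)/2$, we may instead apply Proposition 1 to every slice $\tilde f(\cdot,u)$, with $2^J\asymp E^{1/d}$ chosen so that the dictionary has at most $E-1$ elements. By Lemma 4, the weights are continuous in $u$ and the error is at most $CE^{-\beta/d}$.

In both cases, apply $B_N$ to the combination. This operator does not increase the sup norm, and $\|B_N\tilde f-f\|_\infty\le CN^{-\beta/2}$. Lemma 1 completes the upper bounds.

For the lower bound in (a), let $n$ be the larger of $\lceil(16E)^{1/k}\rceil$ and a sufficiently large constant. Either $2\beta-1<d$ or $k<d$, so $\min\{n^{2\beta-1},n^k\}\log n=o(n^d)$ and Lemma 7 applies.

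For (b), take $n=\lceil C'(E\log2E)^{1/d}\rceil$ with $C'$ sufficiently large. Then $E\log n\le c_0n^d$ and $E\le n^d/16\le n^k/16$, so Lemma 7 applies again. □

**Remark 1 (One smooth layer of unlimited width).** With one layer, each smooth output is a constant plus a nonnegative combination of continuous monotonic ridge functions. Take $\mathcal G$ to consist of their normalizations. Their superlevel sets are half-spaces, so Eq. (3) holds with $V=d+1$ at every width. The number of smooth terms and the subgraph bound are used only in the rounding argument of Lemma 7. Hence the lower bounds of Theorems 1 and 2, and that of Theorem 3 for $\beta<(d+1)/2$, hold with constants independent of the width.
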